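\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}

\title{Convex Clustering in Kernel Spaces: An Elementary Proof of the Finite Sample Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernelized convex clustering estimates one centroid per observation in a Hilbert space and penalises the distances between the centroids. Pan, Bose, Paul, Chakraborty and Das bounded its mean squared error under sub-Gaussian noise, using a singular value decomposition and the Hanson--Wright inequality for Hilbert spaces. We give a self-contained proof, about a page long, that uses neither tool. First-order optimality saves a factor of two in the deterministic part of the argument. With that factor to spare, a short induction compares the sum of the errors with a single error, and Markov's inequality finishes the proof. The resulting bound is slightly stronger than the original, and its constants are explicit.
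\end{abstract}

\section{Introduction}

Convex clustering replaces the search over partitions of a dataset by a penalised least squares problem. In its kernelized form (KCC), a feature map $\phi$ sends the observations $x_1,\dots,x_n$ into a Hilbert space $\cH$, and the estimated centroids $\hat u_1,\dots,\hat u_n$ solve
\begin{equation}\label{eq:kcc}
\min_{v_1,\dots,v_n\in\cH}\ \frac12\sum_{i=1}^n\|\phi(x_i)-v_i\|^2+\gamma\sum_{i<j}w_{ij}\|v_i-v_j\|.
\end{equation}
The main result of \citet[Theorem 1]{pan} is a high probability bound on the distance between these estimates and the true centroids.

Bounds of this type go back to \citet{tan}, who treated Euclidean data with equal weights. \citet{rosen} recently extended their analysis to connected affinity graphs, again using the Hanson--Wright inequality. The proof of \citet{pan} follows the same plan in $\cH$. It changes coordinates through the singular value decomposition of the pairwise difference matrix, and then applies the Hanson--Wright inequality of \citet[Theorem 2.8]{chen} to $\binom n2+1$ quadratic forms. We know of no other proof of the theorem.

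Most of the difficulty lies in that inequality, whose proof involves decoupling and a diagonalisation of the operator that controls the noise. For real variables, \citet{ziemann} and \citet{skorski} avoid decoupling by replacing the variables with Gaussians one at a time, and then diagonalise a Gaussian quadratic form. The more direct bound of \citet{hsu} does not suffice here, because it is centred at the trace of the variance proxy, which can be far larger than the true variance.

\paragraph{Contribution.} Our proof needs no decoupling, Gaussian comparison or spectral decomposition, and it quotes no concentration theorem. It has two main ingredients.
\begin{enumerate}
\item We bound the estimation error deterministically, in the original coordinates, with half the noise term of \citet{pan}. The saving comes from first-order optimality, a device familiar from the analysis of the Lasso \citep{dalalyan,lederer}.
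\item We show that, after this saving, the noise term has an exponential moment no larger than that of the squared norm of one error. The proof is a recursion with decreasing parameters. That technique is borrowed from the analysis of stochastic gradient methods \citep{harvey,liu}.
\end{enumerate}
The theorem is stated in Section~\ref{sec:theory}, and its whole proof is in Appendix~\ref{app:proof}. The other two appendices only compare our statement with the original.

\section{Proposed Method}

\subsection{Problem Formulation}

Let $\cH$ be a real separable Hilbert space, and suppose that
\[
\phi(x_i)=u_i+\epsilon_i,\qquad i=1,\dots,n.
\]
Here the $u_i$ are the true centroids, and the errors $\epsilon_i$ are i.i.d.\ with mean zero and $\E\|\epsilon_i\|^2=\sigma^2>0$. As in \citet{pan}, the errors are sub-Gaussian with respect to a positive trace class operator $\Gamma$, with sub-Gaussian norm $L$. Thus $\E e^{\langle z,\epsilon_i\rangle}\le e^{L^2\langle\Gamma z,z\rangle/2}$ for all $z\in\cH$. Put
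\[
a=L^2\|\Gamma\|_{\op},\qquad h=L^2\|\Gamma\|_{\HS},
\]
so that $a\le h$ and
\begin{equation}\label{eq:subg}
\E e^{\langle z,\epsilon_i\rangle}\le e^{a\|z\|^2/2}\qquad(z\in\cH).
\end{equation}
We give $\cH^n$ its usual inner product and write
\[
\Delta=\hat u-u,\qquad S_m=\epsilon_1+\dots+\epsilon_m,\qquad P(v)=\sum_{i<j}w_{ij}\|v_i-v_j\|.
\]

\subsection{A Motivating Example}

Suppose that there is a single true cluster and that $\gamma$ is large enough to fuse all the estimates. Each $\hat u_i$ is then the sample mean, and $\frac12\|\Delta\|^2=\|S_n\|^2/(2n)$. Every proof must therefore control this variable. Its mean is $\sigma^2/2$, whereas the theorem only asks that it stay below $\sigma^2(1+\sqrt{\log n})$.

The original argument bounds it by $\|S_n\|^2/n$, whose mean is exactly $\sigma^2$, and so needs concentration around the mean. If the factor of two is kept, a cruder estimate is enough.

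\subsection{Towards a Single Error Term}

We shall prove that
\begin{equation}\label{eq:det}
\frac12\|\Delta\|^2\le\gamma P(u)+\frac{\|S_n\|^2}{2n}
\qquad\text{if }\|\epsilon_i-\epsilon_j\|\le n\gamma w_{ij}\text{ for all }i<j,
\end{equation}
which is an equality in the example above, and that
\begin{equation}\label{eq:comp}
\E\exp\Big(\theta\,\frac{\|S_n\|^2}{2n}\Big)\le\E\exp\big(\theta\|\epsilon_1\|^2\big)
\qquad\text{for }0\le\theta\le\frac1{4a}.
\end{equation}
Together, these reduce the problem to the real random variable $\|\epsilon_1\|^2$.

\section{Theoretical Properties}\label{sec:theory}

The appendix of \citet{pan} imposes a Bernstein condition on this variable. We use it in the following form: for some $K\ge1$,
\begin{equation}\label{eq:bern}
\E\big|\|\epsilon_1\|^2-\sigma^2\big|^k\le k!\,K^ka^{k-2}h^2\qquad(k=3,4,\dots).
\end{equation}
Their condition implies \eqref{eq:bern} with a dimension-free $K$. Even without their condition, \eqref{eq:bern} holds with a $K$ that depends only on $\Gamma$. Appendix~\ref{app:assume} checks both facts.

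For $C>0$ and $p\in\{1,2\}$, define
\[
R(\delta)=C\min\left(\frac{\sigma^4\delta^2}{L^4\|\Gamma\|_{\HS}^2},\ \frac{\sigma^2\delta}{L^2\|\Gamma\|_{\op}^p}\right).
\]
The theorem of \citet{pan} is printed with $p=2$, while the inequality of \citet{chen} on which it rests has $p=1$. We treat both at once. The threshold $z_0$ of \citet{pan}, written out explicitly, is
\begin{equation}\label{eq:z0}
z_0=\frac{\sigma\sqrt{2(1+\delta_0)}}{n},\qquad\text{where }\delta_0\ge0\text{ solves }e^{-R(\delta_0)}=\binom n2^{-2}.
\end{equation}
As in their proof, $w_{\min}=\min_{i<j}w_{ij}$ is taken over all pairs and is positive.

\begin{theorem}\label{thm:main}
Let $n\ge2$, let the errors satisfy \eqref{eq:subg} and \eqref{eq:bern}, and let
$0<C\le\min(1,\|\Gamma\|_{\op}^{p-1})/(12K^2)$.
If $\gamma\ge\sqrt2\,z_0/w_{\min}$, then the solution of \eqref{eq:kcc} satisfies
\[
\frac1{2n}\sum_{i=1}^n\|\hat u_i-u_i\|^2\le\frac\gamma n\sum_{i<j}w_{ij}\|u_i-u_j\|+\sigma^2\left[\frac1n+\sqrt{\frac{\log n}{n^2}}\right]
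\]
with probability at least
\[
1-\frac2{\binom n2}-\exp\left[-C\min\left(\frac{\sigma^4\log n}{L^4\|\Gamma\|_{\HS}^2},\ \frac{\sigma^2\sqrt{\log n}}{L^2\|\Gamma\|_{\op}^p}\right)\right].
\]
\end{theorem}

\begin{remark}
The case $p=2$ contains Theorem 1 of \citet{pan}. That statement requires $\gamma\ge2z_0/w_{\min}$, has $3\gamma/(2n)$ in place of $\gamma/n$, has a factor $2$ before the exponential, and leaves $C$ unspecified. For $p=1$ our constant depends on $K$ alone. For $p=2$, some dependence on $\Gamma$ is unavoidable, as Appendix~\ref{app:remarks} shows.
\end{remark}

\begin{remark}
The event on which we prove the bound is defined by the errors alone. The conclusion therefore holds simultaneously for all admissible $\gamma$ and $w_{ij}$, including those chosen from the data.
\end{remark}

\begin{remark}
In a remark after their theorem, \citet{pan} take $w_{\min}$ over the nonzero weights only. Their proof does not cover that convention, and the bound is false under it (Appendix~\ref{app:remarks}).
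\end{remark}

\section{Conclusion}

The finite sample bound for KCC does not require concentration of quadratic forms around their means. Once the optimality of the estimator is used in full, it is enough to compare the sum of the errors with one error, at the cost of a factor of two. The inequalities of Cauchy--Schwarz and Jensen give this comparison in any dimension.

\appendix
\section*{Appendix}

\section{Necessary Assumptions}\label{app:assume}

This section matches our hypotheses with those of \citet{pan}. The proof of Theorem~\ref{thm:main} does not use it.

\paragraph{The Bernstein condition.}
Let $\Sigma$ be the covariance operator of $\epsilon_1$. Following \citet[Assumption 2.7]{chen}, \citet{pan} assume that, for a universal constant $B$,
\begin{equation}\label{eq:orig}
\E\big|\|\epsilon_1\|^2-\sigma^2\big|^k\le B\,k!\,(L\|\Gamma\|_{\op})^{k-2}\|\Sigma\|_{\HS}^2\qquad(k\ge3).
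\end{equation}
Expanding the definition of sub-Gaussianity to second order at $z=0$ gives $\Sigma\preceq L^2\Gamma$, so $\|\Sigma\|_{\HS}\le h$. Hence \eqref{eq:bern} holds with $K=\max(1,\sqrt B,1/L)$. If $L\|\Gamma\|_{\op}$ in \eqref{eq:orig} is replaced by the homogeneous quantity $L^2\|\Gamma\|_{\op}$, then $K=\max(1,\sqrt B)$ suffices.

\paragraph{Omitting the Bernstein condition.}
The statement of the original theorem does not repeat \eqref{eq:orig}, so we note that \eqref{eq:bern} always holds with $K=8\tr\Gamma/\|\Gamma\|_{\op}$. Let $\mu_j$ be the positive eigenvalues of $L^2\Gamma$, with orthonormal eigenvectors $f_j$ and sum $T$. The component of $\epsilon_1$ in $\ker\Gamma$ vanishes almost surely, so $\|\epsilon_1\|^2=\sum_j\mu_j\xi_j^2$, where $\xi_j=\langle\epsilon_1,f_j\rangle/\sqrt{\mu_j}$. Averaging $\E e^{s\xi_j}\le e^{s^2/2}$ over $s\sim N(0,1/2)$ gives $\E e^{\xi_j^2/4}\le\sqrt2$. By convexity, $\E e^{\|\epsilon_1\|^2/(4T)}\le\sqrt2$. Therefore, for $k\ge3$,
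\[
\E\big|\|\epsilon_1\|^2-\sigma^2\big|^k\le2\,\E\|\epsilon_1\|^{2k}\le2\sqrt2\,k!\,(4T)^k\le k!\,(Ka)^k\le k!\,K^ka^{k-2}h^2.
\]

\paragraph{The threshold.}
Let $D$ be the matrix with rows $(e_i-e_j)^\top$, $i<j$. \citet{pan} define $z_0^2$ as $(1+\delta_0)\sigma^2$ times the largest squared norm of a column of the pseudoinverse $D^+$. Since $D^\top D=nI-\mathbf 1\mathbf 1^\top$, we have $D^+=D^\top/n$, as noted by \citet[Lemma 1]{tan}. Every column has squared norm $2/n^2$, which gives \eqref{eq:z0}.

\section{Theoretical Proofs}\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove \eqref{eq:det} and \eqref{eq:comp}, and then combine them.

\medskip\noindent\textbf{Bounding $\|\Delta\|^2$:}
The penalty $P$ is a seminorm, and it is unchanged when one vector is added to every coordinate. Minimising \eqref{eq:kcc} over such shifts of $\hat u$ shows that $\sum_i\hat u_i=\sum_i\phi(x_i)$, that is, $\sum_i\Delta_i=S_n$.

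For $0<t\le1$, compare the objective at $\hat u$ with its value at $(1-t)\hat u+tu$. By convexity of $P$,
\[
0\le t\langle\epsilon-\Delta,\Delta\rangle+\frac{t^2}2\|\Delta\|^2+t\gamma\big(P(u)-P(\hat u)\big).
\]
Dividing by $t$ and letting $t\to0$ gives
\[
\|\Delta\|^2\le\langle\epsilon,\Delta\rangle+\gamma P(u)-\gamma P(\hat u).
\]
If $\|\epsilon_i-\epsilon_j\|\le n\gamma w_{ij}$ for all $i<j$, the usual pairwise formula for a covariance gives
\[
\langle\epsilon,\Delta\rangle=\frac1n\Big\langle\sum_i\epsilon_i,\sum_i\Delta_i\Big\rangle+\frac1n\sum_{i<j}\langle\epsilon_i-\epsilon_j,\Delta_i-\Delta_j\rangle\le\frac{\|S_n\|^2}n+\gamma P(\Delta).
\]
Since $P(\Delta)\le P(\hat u)+P(u)$, the last two displays prove \eqref{eq:det}.

\medskip\noindent\textbf{Bounding $\|S_n\|^2$:}
Fix $0\le\theta\le1/(4a)$ and let $M=\E e^{\theta\|\epsilon_1\|^2}\ge1$. For $s\in\cH$ and $r\ge2$, expand the square and apply the Cauchy--Schwarz inequality:
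\begin{align*}
\E e^{\theta\|s+\epsilon_1\|^2/r}
&\le e^{\theta\|s\|^2/r}\,\big(\E e^{4\theta\langle s,\epsilon_1\rangle/r}\big)^{1/2}\big(\E e^{2\theta\|\epsilon_1\|^2/r}\big)^{1/2}\\
&\le\exp\Big[\Big(\frac1r+\frac{4a\theta}{r^2}\Big)\theta\|s\|^2\Big]\,M^{1/r}
\ \le\ e^{\theta\|s\|^2/(r-1)}\,M^{1/r}.
\end{align*}
The second step uses \eqref{eq:subg} and Jensen's inequality for the concave map $x\mapsto x^{2/r}$. The third uses $4a\theta\le1$ and $1/r+1/r^2\le1/(r-1)$.

Put $F_m=\E e^{\theta\|S_m\|^2/(n+m)}$, with $S_0=0$ and $F_0=1$. Conditioning on $S_{m-1}=s$ and taking $r=n+m$ gives $F_m\le M^{1/n}F_{m-1}$. Hence $F_n\le M$, which is \eqref{eq:comp}.

\medskip\noindent\textbf{Bounding the failure probability:}
What remains is Bernstein's classical calculation for the centred variable $Y=\|\epsilon_1\|^2-\sigma^2$. By \eqref{eq:bern} and $a\le h$, we have $\E Y^2\le(\E|Y|^3)^{2/3}\le4K^2h^2$. Thus, for $0\le\theta\le1/(4Ka)$,
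\[
\E e^{\theta Y}\le1+\theta^2K^2h^2\Big(2+\sum_{k\ge3}(\theta Ka)^{k-2}\Big)\le e^{3\theta^2K^2h^2}.
\]
Let $Q$ be any of $\|\epsilon_1\|^2,\dots,\|\epsilon_n\|^2$ or $\|S_n\|^2/(2n)$. By \eqref{eq:comp}, in every case $\E e^{\theta(Q-\sigma^2)}\le\E e^{\theta Y}$. Given $\delta\ge0$, Markov's inequality with $\theta=\min\{\delta\sigma^2/(6K^2h^2),\,1/(4Ka)\}$ yields
\[
\mathbb P\big[Q>(1+\delta)\sigma^2\big]\le e^{-\theta\delta\sigma^2+3\theta^2K^2h^2}\le e^{-\theta\delta\sigma^2/2}\le e^{-R(\delta)},
\]
where the last step is the choice of $C$. Consequently,
\[
\max_i\|\epsilon_i\|^2\le(1+\delta_0)\sigma^2\qquad\text{and}\qquad\frac{\|S_n\|^2}{2n}\le\big(1+\sqrt{\log n}\big)\sigma^2
\]
both hold outside an event of probability at most
\[
n\binom n2^{-2}+e^{-R(\sqrt{\log n})}\le2\binom n2^{-1}+e^{-R(\sqrt{\log n})}.
\]
The first of these bounds gives $\|\epsilon_i-\epsilon_j\|\le2\sigma\sqrt{1+\delta_0}=\sqrt2\,nz_0\le n\gamma w_{ij}$, so \eqref{eq:det} applies. Substituting the second into \eqref{eq:det} and dividing by $n$ proves the theorem.
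\end{proof}

\section{Remarks on the Statement}\label{app:remarks}

Two stronger readings of the original theorem are false. In both examples, $\cH=\mathbb R$ and all $u_i=0$.

\paragraph{The minimum weight cannot ignore zeros.}
Let the errors be uniform random signs, so that we may take $\sigma=L=\Gamma=1$. Let $w_{12}=1$ be the only nonzero weight. For every $\gamma$ we have $\hat u_i=\epsilon_i$ when $i\ge3$. Thus $\|\Delta\|^2/(2n)\ge(n-2)/(2n)$ with certainty, and this exceeds $(1+\sqrt{\log n})/n$ for large $n$.

\paragraph{For $p=2$, the constant cannot be universal.}
Let $\epsilon_i\sim N(0,s)$, $\Gamma=4s$ and $L=1/2$. Then \eqref{eq:orig} holds with $B=4$, because $\E|\epsilon_1^2-s|^k\le2(2k-1)!!\,s^k\le2^kk!\,s^k$. Choose $s=1/(4\sqrt{\log n})$, so that $R(\sqrt{\log n})=C\log n$. With a universal $C$, the failure probability would be at most $2/\binom n2+2n^{-C}$.

However, $\sum_i\Delta_i=S_n$ forces $\|\Delta\|^2\ge S_n^2/n=sg^2$ for every $\gamma$, where $g$ is standard normal. The bound therefore fails whenever $g^2>2+2\sqrt{\log n}$. This event has probability $\exp[-(1+o(1))\sqrt{\log n}]$, which decays more slowly than any power of $n$.

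\end{document}
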